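# Adapting to Each Demand Curve in Online Pricing with Abrupt Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller posts prices in $[0,1]$ for $N$ rounds and sees only whether each buyer accepts. The demand curve is unknown and monotone, and it changes at unknown rounds that are fixed in advance. We associate with a curve $D$ and a duration $n$ an explicit quantity $V(D,n)$, defined by one integral of the revenue gaps. We prove that a single policy, which knows only $N$, has regret at most the sum of $1+V$ over the stationary phases, up to logarithmic factors. It therefore adapts to the shape and the conversion rate of each phase separately.

The bound is locally minimax up to logarithmic factors. Take any market with conversion rates at most $1/2$ in which every phase offers at least logarithmic revenue. No policy can improve on the bound uniformly over the markets obtained by adding one temporary increase of demand to each phase, even if it knows the original market.

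The upper bound comes from a general reduction. A stationary policy that reports a valid bound on its own regret can be converted into a policy for abruptly changing environments. The conversion preserves unknown, instance-dependent rates that grow at least as fast as $\sqrt n$. We show that no such conversion exists in general without the reported bound.

## 1. Introduction

We consider a seller who has an unlimited supply of a good and offers one price to each arriving buyer. The probability of a sale, or *conversion rate*, is an unknown nonincreasing function of the price. This function stays fixed during a *phase* and is then replaced, without warning, by another one.

Trovò, Paladino, Restelli and Gatti [1] argue that in e-commerce sales are so rare, and changes so frequent, that learning seldom finishes within a phase. They propose to exploit monotonicity and a known upper bound on the conversion rates, and to forget old data with a sliding window. In their experiments the benefit depends strongly on the demand curve. Their regret bounds have the order of the general-purpose ones, and they leave aside the choice of the window and the case of continuous prices.

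This raises a basic question. *For a given sequence of demand curves, how much revenue must be lost by a seller who relies only on monotonicity, and can one policy attain that loss without prior information?*

The main obstacle is change detection. The seller must keep testing prices that looked bad, and must decide whether a disappointing test indicates a change. Existing methods compare the result with a known regret rate. Here the rate is unknown and changes with the market. A disappointing test may only mean that the current curve is hard to learn.

### 1.1. Related Works

For stationary pricing, Kleinberg and Leighton [2] establish the worst-case exponent $2/3$. They also obtain the exponent $1/2$ when the revenue is known to have a unique nondegenerate maximum. Finitely many unknown valuations are studied in [3, 4]. Adaptive discretization gives instance-dependent rates for Lipschitz bandits [5] and for pricing against a fixed benchmark [6]. Instance-wise guarantees with menus in place of single prices appear in [7]. Our stationary policy is a variance-sensitive version of the zooming idea of [5].

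For finitely many arms and abrupt changes, sliding windows are analyzed in [8]. The works [9, 10, 11, 12] remove the need to know the number of changes. The closest result to ours is the reduction of Wei and Luo [13]. It makes an optimistic stationary policy robust to nonstationarity, and it takes as input one regret rate that is valid for all phases. Worst-case rates for nonstationary Lipschitz bandits are given in [14], and parametric nonstationary pricing is treated in [15]. Several of these works also cover gradual drift, which we do not. To our knowledge, none attains a separate, unknown, instance-dependent rate in each phase.

We borrow randomly scheduled replays from [9, 10, 13]. Performance certificates appear, for example, in [16]. The integral of the inverse gap measures the cost of certified noiseless Lipschitz optimization [17, 18]. Our lower bound combines the hidden time window of [8] with demand perturbations like those of [2].

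### 1.2. Original Contributions

- We give a pricing policy whose regret is at most $\sum_\phi(1+V(D_\phi,N_\phi))$ up to logarithmic factors, where phase $\phi$ has curve $D_\phi$ and length $N_\phi$ (Theorem 3). It needs no window, price grid, smoothness parameter or bound on the conversion rates.
- We prove a matching local minimax lower bound, up to logarithmic factors, around every market with conversion rates at most $1/2$ and at least logarithmic optimal revenue per phase (Theorem 4).
- We give a reduction for general abruptly changing environments that does not need to know the stationary rate (Theorem 2). Its new ingredient is a test for a change in how *difficult* the environment is. The reduction also adapts to the zooming dimension of each phase in Lipschitz bandits (Corollary 1).

### 1.3. Paper Organization

Section 2 defines the model and the quantity $V$. Sections 3 and 4 treat stationary and nonstationary settings. Section 5 states the lower bound, and Section 6 concludes. All proofs are in Appendix A.

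## 2. Problem Formulation

### 2.1. Nonstationary Pricing Model

The horizon $N\ge3$ is known. Buyers have independent thresholds in $[0,1]$. A *demand curve* $D$ gives the probability $D(p)$ that the threshold is at least $p$. Visitors who never pay have threshold zero. We write
$$r_D(p)=pD(p),\qquad r^*(D)=\max_p r_D(p),\qquad \Delta_D(p)=r^*(D)-r_D(p),$$
and omit $D$ when it is clear.

A *market* consists of $\Upsilon$ consecutive phases, fixed before play. Phase $\phi$ has $N_\phi$ rounds, curve $D_\phi$ and optimal revenue $r^*_\phi$ per round. In round $t$ the seller posts $p_t\in[0,1]$ and observes whether the buyer accepts. With $D_t$ the curve in force, the regret is
$$\overline R_N=\mathbb E\sum_{t=1}^N\Delta_{D_t}(p_t).$$
Throughout, $C$ denotes an absolute constant that may change between occurrences. We put $L=\lceil\log_2N\rceil$ and $\lambda=7\ln N$.

### 2.2. The Complexity of a Demand Curve

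For $\varepsilon>0$, define
$$Z_D(\varepsilon)=(r^*)^2\int_0^1\frac{dp}{\Delta(p)+\varepsilon}.$$
If $r^*>0$, let $\varepsilon_n$ be the unique positive solution of $n\varepsilon^2=Z_D(\varepsilon)$, and set
$$V(D,n)=n\varepsilon_n=\sqrt{nZ_D(\varepsilon_n)}.$$
If $r^*=0$, set $V=0$. Informally, $Z_D(\varepsilon)$ is the total reward variance of the prices that must be watched to exclude an improvement of $\varepsilon$.

**Lemma 1.** *Every demand curve has the following properties.*

1. *$V(D,n)/\sqrt n$ is nondecreasing in $n$, and $V(D,n)\le\max\{n\varepsilon,\sqrt{nZ_D(\varepsilon)}\}$ for every $\varepsilon>0$.*
2. *$V(D,n)\le(nr^*)^{2/3}$. If $nr^*\ge1$, then $V(D,n)\ge\sqrt{nr^*/2}$.*
3. *If the thresholds take at most $k$ positive values, then $V(D,n)\le1+\sqrt{nr^*(1+k\ln(1+n))}$.*
4. *Let $0<\alpha<1$. If $\{p:\Delta(p)\le ur^*\}$ has measure at most $Ku^\alpha$ for all $u>0$, then $V(D,n)\le C_{\alpha,K}(nr^*)^{(2-\alpha)/(3-\alpha)}$.*

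## 3. Certifying the Regret in Stationary Settings

The next definition is not specific to pricing. An *environment* $D$ assigns to each action the law of an observation, which includes a reward in $[0,1]$. Each round produces a fresh observation. Let $r^*(D)$ be the optimal mean reward, and let $Y_t$ be the total reward of a policy after $t$ rounds.

**Definition 1.** Let $c\ge1$, and let $\rho(D,t)\ge0$ be such that $\rho(D,t)/\sqrt t$ is nondecreasing in $t$. A policy is *self-certifying with rate $(c,\rho)$* if it computes from its observations a nondecreasing sequence $W_t$ with the following property. In every stationary environment $D$ of the class under study, with probability at least $1-N^{-3}$,
$$|t\,r^*(D)-Y_t|\le W_t\le c+\rho(D,t)\qquad\text{for all }t\le N.\tag{1}$$

The policy need not know $c$ or $\rho$. Nothing is required of its performance when the environment changes.

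For pricing we use *cells* $[a,b]$ of width $w=b-a$. By monotonicity, no price in a cell earns more than $bD(a)$. Each cell keeps its own number $m$ of plays and number $s$ of sales.

---
**ALGORITHM 1: Certified zooming**

**Initialization.** Activate the cells $[2^{-i-1},2^{-i}]$ for $0\le i<L$.

**Loop.** In round $t$:

1. Choose an active cell maximizing $b(\sqrt{s+1}+\sqrt\lambda)^2/(m+1)$. Post its left endpoint $a$ and update $m$ and $s$.
2. If $s\ge4\lambda(b/w)^2$, replace the cell by its two halves, each with $m=s=0$.
3. Report $W_t=1+5\sum b(\sqrt{\lambda s}+\lambda)$, summing over all cells played so far, active or not.
---

**Theorem 1.** *On the class of all demand curves, Algorithm 1 is self-certifying with $c=C\ln N$ and $\rho(D,t)=C\ln N\cdot V(D,t)$.*

## 4. Adapting to Each Phase in Nonstationary Environments

### 4.1. A Reduction That Does Not Know the Rate

Let $\mathfrak A$ be self-certifying. Replacing $W_t$ by $\min\{t,\max\{1,W_t\}\}$ preserves (1), so we assume $1\le W_t\le t$.

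Put $\Lambda=\lceil18\ln N\rceil$ and $H=\Lambda L$. Divide time into *periods* of $H$ rounds, and play arbitrarily in a final incomplete period. Each position within a period is a *lane*. Each *level* $j\in\{0,\dots,L-1\}$ owns $\Lambda$ lanes. It uses them to run groups of $\Lambda$ independent copies of $\mathfrak A$ for $2^j$ periods.

The reduction has two tests. The first checks that the confidence intervals for $r^*$ have a common point. The second checks that an accuracy once reached by a whole group is reached again by at least one member of each later group of that level. In a stationary environment, the certificates of a group lie on both sides of their median with high probability. The second test is therefore valid whatever that median is.

---
**ALGORITHM 2: Reduction for abrupt changes**

**Initialization** (start of an *epoch*). Set $J=[0,1]$ and $\omega_j=1$ for all $j$.

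**Loop.** For $k=0,1,\dots$, play a *block* of $n=2^k$ periods:

1. Fix the following for the whole block: $z=\min J$, the numbers $v_j=\min_{i\le j}\omega_i$, the smallest minimizer $j^*$ of $\omega_j$, and the *record* levels, which are those with $\omega_j=v_j$.
2. For each $j\le k$, cut the block into *slots* of $2^j$ periods. At the start of each slot, independently, launch a fresh group of level $j$ with probability
$$q_j=\min\Big\{1,\ \Lambda\sqrt{2^j/n}+(1+nz)^{-1/2}\Big\}.$$
For $j=j^*$, use $q_j=1$ instead.
3. In each period, every live copy plays one round in its lane. All other lanes repeat the action chosen for that period by a live copy of level $j^*$. Their feedback is discarded.
4. After its $t$-th round, a copy of level $j$ intersects $J$ with $[(Y_t-W_t)/t,\,(Y_t+W_t)/t]$. The copy is *stopped* if $W_t>2^jv_j$.
5. A group ends with its slot. If none of its copies was stopped, set $\omega_j\leftarrow\min\{\omega_j,\,2^{-j}\max W_{2^j}\}$, with the maximum taken over the group.
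6. After each period, raise an *alarm* if $J$ is empty, or if all copies of a group at a record level have been stopped. On an alarm, discard everything and start a new epoch.
---

The level $j^*$ is a record and satisfies $j^*\le k$. Hence Step 3 always has a live copy to follow.

**Theorem 2.** *Let $\mathfrak A$ be self-certifying with rate $(c,\rho)$. On every sequence of stationary phases from its class, fixed in advance, Algorithm 2 has*
$$\overline R_N\le C\ln^7N\sum_{\phi=1}^{\Upsilon}\Big(\rho(D_\phi,N_\phi)+c\sqrt{N_\phi r^*_\phi}+c^2\Big).$$

### 4.2. Application to Pricing

Lemma 1 gives $\sqrt{nr^*}\le1+2V(D,n)$. Theorems 1 and 2 therefore imply our main upper bound.

**Theorem 3.** *On every market, Algorithm 2 applied to Algorithm 1 has*
$$\overline R_N\le C\ln^9N\sum_{\phi=1}^{\Upsilon}\big(1+V(D_\phi,N_\phi)\big).$$

Table 1 lists consequences of Lemma 1. The policy does not know which row applies, and different phases may belong to different rows.

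| Curve of the phase | Cost of the phase | Total if all phases are of this kind |
|---|---|---|
| Arbitrary | $(N_\phi r_\phi^*)^{2/3}$ | $\Upsilon^{1/3}(\mu_{\max}N)^{2/3}$ |
| Quadratic peak ($\alpha=1/2$, bounded $K$) | $(N_\phi r_\phi^*)^{3/5}$ | $\Upsilon^{2/5}(\mu_{\max}N)^{3/5}$ |
| At most $k$ positive thresholds | $\sqrt{kN_\phi r_\phi^*}$ | $\sqrt{k\Upsilon\mu_{\max}N}$ |

*Table 1: Regret bounds, omitting logarithmic factors and the additive unit per phase. Here $\mu_{\max}$ is an unknown bound on the conversion rates at positive prices.*

### 4.3. Scope of the Reduction

Optimistic policies provide certificates through their indices. The following is one example.

**Corollary 1.** *Let the actions form a known compact metric space of diameter at most one. Suppose rewards lie in $[0,1]$ and their means are $1$-Lipschitz in each phase. Suppose that in phase $\phi$, for every $\varepsilon\le1$, each $\varepsilon$-separated set of actions with gaps at most $9\varepsilon$ has size at most $K_\phi\varepsilon^{-d_\phi}$, where $K_\phi\ge1$ and $d_\phi\ge0$. Then a policy that knows neither the phases nor these parameters has*
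$$\overline R_N\le C\ln^8N\sum_\phi K_\phi^{1/(d_\phi+2)}N_\phi^{(d_\phi+1)/(d_\phi+2)}.$$

A stationary regret bound without a certificate is not enough. The next example uses a policy that favors one arm, in the spirit of [19].

**Proposition 1.** *For infinitely many $N$ there are a class of environments and a policy with stationary regret at most $\rho(D,t)$, where $\rho(D,t)/\sqrt t\ge1$ is constant in $t$, for which the following holds. Every policy has $\overline R_N\ge\frac1{12}N^{1/10}\sum_\phi\rho(D_\phi,N_\phi)$ on some sequence of at most three phases.*

## 5. A Local Minimax Lower Bound

A policy tailored to one market has zero regret on it, so a lower bound must allow perturbations. A *bump* of $D$ is a demand curve
$$D^{x,h}(p)=\max\Big\{D(p),\ \frac{r^*+h}{x}\,\mathbb 1\{p\le x\}\Big\},\qquad 0<h\le r^*,\quad r^*+h\le x\le1.$$
It is the smallest increase of $D$ under which price $x$ earns $r^*+h$.

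For a market $E$, let $\mathcal N(E)$ be the following set of markets. In each phase of $E$, choose at most one window of consecutive rounds, and replace the curve in that window by one of its bumps.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $E$ be any market in which every phase satisfies $D_\phi(p)\le1/2$ for $p>0$ and $N_\phi r_\phi^*\ge C_0\ln N$. Put $V(E)=\sum_\phi V(D_\phi,N_\phi)$. Then*
$$\frac{c_0V(E)}{\sqrt{\ln N}}\ \le\ \inf_{\text{policies}}\ \sup_{E'\in\mathcal N(E)}\overline R_N\ \le\ C\ln^{10}N\cdot V(E).$$
*The infimum includes policies that know $E$. The upper bound is attained by the policy of Theorem 3, which does not.*

The theorem concerns a seller who relies only on monotonicity. A seller who knows that all curves are smooth can exclude bumps and may do better.

## 6. Conclusions and Future Works

Under the conditions of Theorem 4, one integral per phase determines the local minimax regret of pricing with abrupt changes, up to logarithmic factors. Prior knowledge of the conversion rates, the curves and the breakpoints of the reference market improves that regret by at most such factors.

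We have not optimized the logarithms and make no claim about empirical performance. It remains open whether the same adaptivity is possible under gradual drift, or when only changes of the optimal price are counted.

## References

[1] F. Trovò, S. Paladino, M. Restelli, N. Gatti, Improving multi-armed bandit algorithms in online pricing settings, Int. J. Approx. Reason. 98 (2018).

[2] R. Kleinberg, T. Leighton, The value of knowing a demand curve: Bounds on regret for online posted-price auctions, in: FOCS, 2003.

[3] N. Cesa-Bianchi, T. Cesari, V. Perchet, Dynamic pricing with finitely many unknown valuations, in: ALT, 2019.

[4] F. Bacchiocchi, M. Castiglioni, A. Marchesi, N. Gatti, Regret minimization for piecewise linear rewards: Contracts, auctions, and beyond, arXiv:2503.01701.

[5] R. Kleinberg, A. Slivkins, E. Upfal, Bandits and experts in metric spaces, J. ACM 66 (2019).

[6] C. Podimata, A. Slivkins, Adaptive discretization for adversarial Lipschitz bandits, in: COLT, 2021.

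[7] Y. Dai, T. Lin, A. Slivkins, The power of two choices in dynamic pricing: As good as full feedback, instance-wise, arXiv:2611.10345.

[8] A. Garivier, E. Moulines, On upper-confidence bound policies for switching bandit problems, in: ALT, 2011.

[9] P. Auer, P. Gajane, R. Ortner, Adaptively tracking the best bandit arm with an unknown number of distribution changes, in: COLT, 2019.

[10] Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei, A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free, in: COLT, 2019.

[11] J. Suk, S. Kpotufe, Tracking most significant arm switches in bandits, in: COLT, 2022.

[12] M. Zhang, Toward optimal switching regret for multi-armed bandits with oblivious adversary, arXiv:2609.13547.

[13] C.-Y. Wei, H. Luo, Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach, in: COLT, 2021.

[14] N. Nguyen, S. Gaucher, C. Vernade, Non-stationary Lipschitz bandits, 2025.

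[15] F. Jiang, Z. Zhao, On non-stationary dynamic pricing: Adaptivity and optimality, arXiv:2607.24115.

[16] C. Dann, L. Li, W. Wei, E. Brunskill, Policy certificates: Towards accountable reinforcement learning, in: ICML, 2019.

[17] P. Hansen, B. Jaumard, S.-H. Lu, On the number of iterations of Piyavskii's global optimization algorithm, Math. Oper. Res. 16 (1991).

[18] F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, in: NeurIPS, 2021.

[19] T. Lattimore, The Pareto regret frontier for bandits, in: NIPS, 2015.

## Appendix A. Proofs of the theorems

### Appendix A.1. Proof of Lemma 1

Assume $r^*>0$. The function $Z$ decreases in $\varepsilon$, and $\varepsilon_n$ decreases in $n$. Hence $V/\sqrt n=\sqrt{Z(\varepsilon_n)}$ is nondecreasing. The cases $\varepsilon\ge\varepsilon_n$ and $\varepsilon<\varepsilon_n$ give the rest of item 1.

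Put $x=nr^*$. The bounds $(r^*)^2/(r^*+\varepsilon)\le Z(\varepsilon)\le(r^*)^2/\varepsilon$ give $V^3\le x^2$ and $V^2\ge x^2/(x+V)$. If $x\ge1$, then $V\le x$. This proves item 2.

For item 3, let $x$ be the smallest possible threshold that is at least $p>0$. Then $D(p)=D(x)$, so $\Delta(p)\ge r^*(1-p/x)$. Above the largest threshold, $\Delta=r^*$. Integration gives $Z(\varepsilon)\le r^*(1+k\ln(1+r^*/\varepsilon))$. Apply item 1 with $\varepsilon=1/n$.

For item 4,
$$Z(\varepsilon)=(r^*)^2\int_0^\infty\frac{|\{\Delta\le u\}|}{(u+\varepsilon)^2}\,du\le C_{\alpha,K}(r^*)^{2-\alpha}\varepsilon^{\alpha-1}.$$
Substitute this into $n\varepsilon_n^2=Z(\varepsilon_n)$. ∎

### Appendix A.2. Proof of Theorem 1

For a cell $[a,b]$, write $\mu=D(a)$. All cells are dyadic intervals with $w\le a$, so $b\le2a$ and $b/w\ge2$.

**Concentration.** Give each cell its own sequence of independent outcomes when it is created. Chernoff's bound and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ show that, for fixed $m$, the inequality
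$$|\sqrt s-\sqrt{m\mu}|\le\sqrt\lambda\tag{A.1}$$
fails with probability at most $2e^{-\lambda}$. At most $3N$ cells are created. So (A.1) holds for all cells and all $m\le N$ with probability at least $1-N^{-3}$. We work on this event.

Every cell satisfies $s\le5\lambda(b/w)^2$. Together with (A.1) and the splitting rule, this gives
$$\sqrt{m\mu}\le3\sqrt\lambda\,b/w\ \text{ for every cell},\qquad \sqrt{m\mu}\ge\sqrt\lambda\,b/w\ \text{ for every split cell}.\tag{A.2}$$

**Validity of the certificate.** Applying (A.1) to $m+1$ outcomes shows that the index of a cell is at least $b\mu$. The active cells cover $[1/N,1]$, so the largest index is at least $r^*-1/N$. Considering the last play of a cell, we obtain
$$m(r^*-1/N)\le b(\sqrt{s+1}+\sqrt\lambda)^2.\tag{A.3}$$
Since $ws\le b\sqrt{5\lambda s}$, the right side is at most $as+5b(\sqrt{\lambda s}+\lambda)$. Summing over the played cells gives $tr^*-Y_t\le W_t$. In the other direction,
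$$Y_t-tr^*\le\sum a(s-m\mu)\le2\sum b\sqrt{\lambda s}\le W_t.$$

**Size of the certificate.** Put $T_1=\sum b\sqrt{\lambda s}$ and $T_2=\sum b\sqrt{\lambda m\mu}$. A split cell has $s\ge16\lambda$. Charging each noninitial cell to its parent gives $\sum b\lambda\le2\lambda+T_1/2$. By (A.1), $T_1\le T_2+\sum b\lambda$. Hence $W_t\le C(\lambda+T_2)$.

Fix $\varepsilon\ge1/N$. Call a split cell *fine* if $w\mu<\varepsilon$, and *coarse* otherwise.

Consider a fine cell with parameters $b,w,m,\mu$. By (A.2), each of its children contributes at most $6\lambda b^2/w\le6mw\mu\le6\varepsilon m$ to $T_2$. All such children together contribute at most $12\varepsilon t$.

For a coarse cell, (A.1)–(A.3) give
$$r^*-1/N\le b\mu(1+3w/b)^2\le a\mu+12w\mu.$$
For $p\in[a-w,a]$, monotonicity gives $r(p)\ge(a-w)\mu$. Hence $\Delta(p)+\varepsilon\le15w\mu$, and
$$(r^*)^2\int_{a-w}^a\frac{dp}{\Delta(p)+\varepsilon}\ge\frac{(r^*)^2}{15\mu}\ge\frac{b^2\mu}{60}.$$
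For a fixed width these intervals have disjoint interiors. Coarse cells have $w\ge1/N$, so they have at most $L$ different widths. The sum of $b^2\mu$ over coarse cells is therefore at most $60LZ(\varepsilon)$. The sum over their children is at most twice that, and the sum over the initial cells is at most $4r^*$. By Cauchy–Schwarz,
$$T_2\le12\varepsilon t+\sqrt{\lambda t\,(4r^*+120LZ(\varepsilon))}.$$
Take $\varepsilon=V(D,t)/t+1/N$ and use $\sqrt{tr^*}\le1+2V(D,t)$. This yields $W_t\le C\lambda(1+V(D,t))$. Lemma 1 supplies the required monotonicity of $\rho$. ∎

### Appendix A.3. Proof of Theorem 2

Let $G_\phi=\rho(D_\phi,N_\phi)+c\sqrt{N_\phi r_\phi^*}+c^2$. Write $r_t^*$ for the optimal mean and $y_t$ for the reward in round $t$. Let $Q$ be the sum of $r^*_t-y_t$ over the rounds played by live copies. Then $\mathbb EQ$ is the expected sum of their nonnegative gaps.

Call a period *mixed* if it meets more than one phase. In an unmixed period, a repeated action has the same gap as the action it repeats. Therefore
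$$\overline R_N\le H\Upsilon+H\,\mathbb EQ.\tag{A.4}$$

**Step 1: a table of runs.** For every period and lane, sample in advance an independent run of $\mathfrak A$ that starts there. It faces the true environments of that lane for $2^j$ periods, where $j$ is the level of the lane, or until the horizon. A launched copy reveals a prefix of its run. Because the environments are fixed in advance, this construction leaves the law of $Q$ unchanged. There are at most $N$ runs, and they are independent of the launch coins.

Let $M(D,j)$ be a median of $W_{2^j}$ in the stationary environment $D$. Consider the following properties of the table.

- **(E1)** If the first $t$ periods of a run lie in one phase, then (1) holds at $t$.
- **(E2)** If the first $t$ periods of a level-$j$ group lie in a phase with environment $D$, then some copy has $W_t\le M(D,j)$. If moreover $t=2^j$, then some copy has $W_t\ge M(D,j)$.
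- **(E3)** The total reward of each run is at most $2\sum r_t^*+\Lambda$, with the sum taken over its rounds.

Property (E1) fails for a given run with probability at most $N^{-3}$. Since $W_t$ is nondecreasing and the copies are independent, (E2) fails for a given group with probability at most $2\cdot2^{-\Lambda}$. The conditional bound $\mathbb Ee^{y_t}\le e^{2r_t^*}$ shows that (E3) fails for a given run with probability at most $e^{-\Lambda}$.

All three properties thus hold with probability at least $1-1/N$. Since $|Q|\le N$, the complement contributes at most one to $\mathbb EQ$. **From now on, fix a table satisfying (E1)–(E3).** Only the launch coins remain random.

**Step 2: there are no false alarms.** Suppose that the current epoch has so far stayed within one phase, with environment $D$. By (E1), $J$ contains $r^*(D)$. By (E2), every update preserves the inequality $2^j\omega_j\ge M(D,j)$, which holds initially. At a record level, (E2) then provides a copy that has not been stopped. So there is no alarm.

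It follows that each phase meets at most three epochs: one crossing each of its boundaries, and the last epoch. Each epoch has at most $L$ blocks.

**Step 3: pieces.** A *piece* of a block is a maximal sequence of its periods lying entirely in one phase. For a piece with $m$ periods and a level $j$, let $\tau(m,j)$ be the largest power of two not exceeding $\min\{2^j,\max\{1,m/2\}\}$. We use two facts.

- If $\tau(m,j)<2^j$, then $\tau(m,j)>m/4$.
- The slots of length $\tau=\tau(m,j)$ inside the piece cover at least $m/3$ periods. Indeed, their number is at least $\max\{1,m/\tau-2\}$.

**Step 4: the recorded accuracies are good enough.** Consider a block of length $n=2^k\ge2$. Let $P$ be the sum of $G_\phi$ over the phases met by the earlier blocks of its epoch. We claim that, with probability at least $1-N^{-2}$, every such block starts with
$$2^jv_j\le2c+64P\sqrt{2^j/n}\qquad\text{for all }j\le k.\tag{A.5}$$

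Condition on the history at the start of the preceding block, which has $n/2$ periods. This history determines the value that $P$ takes if that block is completed. Fix $j$, and set $\delta=2c/2^j+64P/\sqrt{2^jn}$. If $P\ge n/16$, then $\delta\ge1\ge v_j$. Assume therefore that $P<n/16$.

Call a piece of the preceding block *good* if $c+\rho(D_\phi,\tau)\le\delta\tau$, where $\tau=\tau(m,j)$. The periods outside good pieces are of three kinds.

- Bad pieces with $\tau<2^j$ satisfy $G_\phi>\delta m/4\ge16Pm/n$. Their total length is at most $n/16$.
- Bad pieces with $\tau=2^j$ satisfy $G_\phi\ge\sqrt{m/\tau}\,\rho(D_\phi,\tau)>64P\sqrt{m/n}$. Their total length is at most $n/4096$.
- There are at most $P<n/16$ mixed periods.

Good pieces thus have total length at least $n/3$, and their slots of the designated lengths cover at least $n/9$ periods. A slot of length $\tau$ receives no group with probability at most $e^{-2\Lambda\tau/n}$. So the probability that the block is completed without a launch in any of these slots is at most $e^{-2\Lambda/9}\le N^{-4}$.

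Suppose that a group is launched in such a slot, at level $i\le j$. By (E1), all its certificates are at most $\delta2^i$. If no copy is stopped, the update gives $\omega_i\le\delta$. If some copy is stopped, then $v_i<\delta$ already. In both cases the next block starts with $v_j\le\delta$. A union bound over blocks and levels proves the claim.

Call a block with $k\ge1$ *calibrated* if (A.5) holds for it and, when $k\ge2$, for its predecessor. For a calibrated block we next show that
$$B:=64P+2c\sqrt{1+nz}\le C\sqrt\Lambda\,P.\tag{A.6}$$
Let $\tau'$ and $v'$ be the values of $2^{j^*}$ and $v_{j^*}$ in the preceding block. Then $\tau'v'\ge1$, because $W_t\ge1$. Also $(n/2)v'\le66P$. This follows from (A.5) at the top level of that block, and is immediate when $k=1$.

Each slot of that level had a copy that was never stopped. Its final interval contains $z$. By (E3), summing over its rounds,
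$$\tau'z\le2\sum r_t^*+\Lambda+\tau'v'\le2\sum r_t^*+2\Lambda\tau'v'.$$
Summing over the slots gives $nz\le4\sum N_\phi r_\phi^*+264\Lambda P$, where the sum is over the phases counted in $P$. Since $c\sum\sqrt{N_\phi r_\phi^*}\le P$ and $c^2\le P$, (A.6) follows.

**Step 5: the cost of the copies.** Condition on the history at the start of a calibrated block. Write its contribution to $Q$ as
$$\sum(z-y_t)+\sum(r_t^*-z).$$
Here we bound the first sum. Note that $v_{j^*}=v_k$, and that $nv_k\le B$ by (A.5).

Consider a copy of level $j$, with $\tau=2^j$, that plays $t$ rounds. If $t\ge2$, then after $t-1$ rounds it was not stopped and there was no alarm. Thus $(t-1)z-Y_{t-1}\le W_{t-1}\le\tau v_j$. Its last round adds at most $1\le\tau v_j$. Rewards are nonnegative, so the copy contributes at most
$$\min\{\tau z,\,2\tau v_j\}\le2\sqrt{c\tau z}+128P\sqrt{\tau/n}\le2B\sqrt{\tau/n}.$$
A level $j\ne j^*$ therefore contributes, in expectation, at most
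$$\Lambda\frac n\tau\left(\Lambda\sqrt{\frac\tau n}\cdot2B\sqrt{\frac\tau n}+\frac{\tau z}{\sqrt{1+nz}}\right)\le3\Lambda^2B.$$
Level $j^*$ contributes at most $2\Lambda nv_k\le2\Lambda B$. The first sum has expectation at most $3L\Lambda^2B$.

**Step 6: improvements that have not been detected.** Divide the planned block, truncated at the horizon, into pieces. For a piece of $m$ periods, let $g=r_\phi^*-z$. Each of its periods that is actually played contributes at most $H\max\{g,0\}$ to the second sum. Pieces with $g\le8v_k$ contribute at most $8HB$ in total.

For any other piece, put $\delta=g/4$. Let $j$ be the smallest level with $v_j\le\delta$. This level is a record. Also $1\le j\le k$, since $v_0=1$ and $v_k<\delta$. Put $\tau=2^i=\tau(m,j)$.

If $i<j$ and $c+\rho(D_\phi,\tau)>\delta\tau$, then $gm\le16G_\phi$. We charge such a piece to its phase, provided that play reaches it. Call the remaining pieces *exposed*.

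*A group launched in a level-$i$ slot inside an exposed piece causes an alarm by the end of that slot.* To see this, distinguish two cases.

- If $i=j$, either all copies are stopped, which is an alarm, or one finishes with $W_\tau\le\tau v_j\le\delta\tau$.
- If $i<j$, then (E1) gives $W_\tau\le\delta\tau<\tau v_i$, so all copies finish.

A copy that finishes with $W_\tau\le\delta\tau$ has an interval containing $r^*_\phi$, by (E1). Its lower endpoint is therefore at least $r^*_\phi-2\delta=z+2\delta$. At the start of the block $J$ had length at most $2v_k$, so $\max J\le z+2v_k<z+2\delta$. Hence $J$ becomes empty.

These slots are also likely to receive a group. We have $\delta<v_i$ if $i<j$, and $\delta<v_{i-1}$ if $i=j$. In both cases (A.5) gives
$$\delta\tau\le4c+128P\sqrt{\tau/n}\le2Bq_i.$$

List the designated slots of all exposed pieces in time order. Give the $l$-th slot the weight $x_l=g\tau$, and let $\pi_l$ be its launch probability. Then $x_l\le8B\pi_l$. The expected total weight up to and including the first launch, or of all slots if there is none, is
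$$\sum_lx_l\prod_{l'<l}(1-\pi_{l'})\le8B.$$
In each exposed piece these slots are consecutive, cover at least one third of the piece, and begin less than one slot length after it begins. So the sum of $g$ over the played periods of exposed pieces is at most three times this total weight.

Let $P'$ be the sum of $G_\phi$ over the phases that the block actually meets. At most $P'$ of its played periods are mixed. Altogether, the second sum has conditional expectation at most $H(32B+17\,\mathbb EP')$.

**Step 7: summation.** By (A.6) and Steps 5 and 6, a calibrated block contributes at most $CL\Lambda^{5/2}(P+\mathbb EP')$ in conditional expectation. A block with $k=0$ contributes at most $H\le HP'$. By Step 2, the sum of $P+P'$ over all blocks is at most $6L\sum_\phi G_\phi$. By Step 4, the remaining blocks contribute at most one in expectation. Thus
$$\mathbb EQ\le CL^2\Lambda^{5/2}\sum_\phi G_\phi,$$
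and (A.4) completes the proof. ∎

### Appendix A.4. Proof of Corollary 1

We use the zooming policy of [5]. An active arm with $m$ plays has radius $\varrho=\sqrt{\lambda/(1+m)}$. Its index is its empirical mean, initially zero, plus $2\varrho$. If the balls of the active arms do not cover the space, activate an uncovered arm. Then play an arm with the largest index, and call that index $u_t$.

By the Hoeffding and Azuma inequalities, the following hold with probability at least $1-N^{-3}$. All empirical means are within their radii, and every $Y_t$ is within $\sqrt{\lambda t}$ of the sum of the means played. On this event $u_t\ge r^*$, and $u_t$ exceeds the mean of the played arm by at most $3\varrho$. Hence
$$W_t=\sqrt{\lambda t}+6\sum_{\text{arms}}\sqrt{\lambda m}$$
is a valid certificate.

Played arms with current radius in $[\varepsilon,2\varepsilon)$ have gaps at most $9\varepsilon$, and the activation rule makes them $\varepsilon$-separated. Each has $\sqrt{\lambda m}\le\lambda/\varepsilon$. At most one arm has radius at least one. Arms with radius below $\varepsilon_0$ contribute at most $2\varepsilon_0t$ to $\sum\sqrt{\lambda m}$.

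Sum over dyadic $\varepsilon$, with $\varepsilon_0=\min\{1,(K/t)^{1/(d+2)}\}$. This gives $W_t\le C\lambda K^{1/(d+2)}t^{(d+1)/(d+2)}$. Apply Theorem 2 with $c=1$. ∎

### Appendix A.5. Proof of Proposition 1

Let $N=K^5$. A safe arm always pays $1/2$, and there are $K$ risky arms. In $D_0$ all risky arms pay zero. In $D_i$, risky arm $i$ pays one and the others pay zero.

Consider the policy that tries risky arm $i$ in round $i^2$, keeps it forever if it pays, and otherwise plays the safe arm. Its stationary regret is at most $\rho(D_0,t)=\sqrt t$ on $D_0$. On $D_i$ it is at most $\min\{t,K^2\}\le\rho(D_i,t)=K\sqrt t$.

Now take any policy, and cut time into $K^2$ windows of length $K^3$. Suppose its regret on $D_0$ is below $K^3/4$. Then it makes fewer than $K^3/2$ risky plays in expectation. There are $K^3$ pairs of a risky arm and a window, so some arm $i$ is unplayed in some window with probability at least $1/2$. Using $D_i$ in that window gives regret at least $K^3/4$.

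On all these sequences, $\sum_\phi\rho(D_\phi,N_\phi)\le3K^{5/2}$. The claim follows from $\sqrt K=N^{1/10}$. ∎

### Appendix A.6. Proof of Theorem 4

Fix a phase with curve $D$ and length $n$, and write $V=V(D,n)$. For large $C_0$, Lemma 1 gives $V\ge1$ and $\varepsilon_n\le r^*\le1/2$.

**Upper bound.** Let $D'=D^{x,h}$ and $\theta=(r^*+h)/x\ge r^*$. Then $r^*(D')\le2r^*$, and
$$\frac1{\Delta_{D'}(p)+\varepsilon}\le\frac1{\Delta_D(p)+\varepsilon}+\frac{\mathbb 1\{p\le x\}}{\theta(x-p)+\varepsilon}.$$
Since $\varepsilon_n\ge1/N$ and $Z_D(\varepsilon_n)\ge r^*/2$, integration gives
$$Z_{D'}(\varepsilon_n)\le4Z_D(\varepsilon_n)+4r^*\ln(1+N)\le C\ln N\cdot Z_D(\varepsilon_n).$$
By Lemma 1, $V(D',n)\le C\sqrt{\ln N}\,V$. A market in $\mathcal N(E)$ splits each phase into at most three shorter ones. Theorem 3 now gives the upper bound.

**Lower bound.** Let $c_1\in(0,1)$ be a small absolute constant, fixed below, and put
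$$B=\frac{c_1V}{\sqrt{\ln N}},\qquad\varepsilon=\frac Bn,\qquad f(p)=\Delta(p)+\varepsilon,\qquad\kappa=2^{-11}.$$
Choose $C_0\ge2/c_1^2$. Then $B\ge1$ and $1/N\le\varepsilon\le f\le2r^*\le1$.

**Step 1: bumps that are costly to inspect.** For a price $x>0$, define
$$h_x=\kappa f(x),\qquad\theta_x=\frac{r^*+h_x}{x},$$
$$A_x=\{p\le x:D(p)<\theta_x\},\qquad S_x=\{p\le x:p\theta_x>r^*\}\subseteq A_x.$$
The bump $D^{x,h_x}$ differs from $D$ only on $A_x$. Under this bump, every price outside $S_x$ has gap at least $h_x$.

Call $x$ *stable* if $f\ge\kappa f(x)$ on $A_x$. If $x$ is not stable, move to some $p\in A_x$ with $f(p)<\kappa f(x)$. Then $r^*-h_x<r(p)<p\theta_x$, so $p\ge x(1-2h_x/r^*)$. Since $f\ge\varepsilon$, repeating this move ends at a stable price $x'$. The values of $f$ decrease geometrically along the way. Therefore
$$f(x')\le f(x),\qquad x'\in S_{x'}\subseteq\big[x(1-3\kappa f(x)/r^*),\,x\big].\tag{A.7}$$

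**Step 2: many bumps with little overlap.** Let $F_\delta=\{p:f(p)\le\delta\}$. This set is empty for $\delta<1/N$, so
$$\int_0^1\frac{dp}{f(p)}=\int_0^\infty\frac{|F_\delta|}{\delta^2}\,d\delta\le\frac4{r^*}+\ln N\sup_{\delta\le r^*/4}\frac{|F_\delta|}\delta.\tag{A.8}$$
Choose $\delta\le r^*/4$ attaining at least half of the supremum, and put $u=\delta/r^*$. Since $D\le1/2$ at positive prices, $F_\delta\subseteq[3r^*/2,1]$.

Let $X_1$ be a maximal subset of $F_\delta$ whose elements differ pairwise by a factor of at least $1+5u$. By maximality, $\sum_{x\in X_1}x\ge|F_\delta|/(10u)$. If $x\in X_1$ and $p\in A_{x'}$, then $D(x')\le D(p)<\theta_{x'}$. Hence (A.7) gives
$$r^*(1-u)\le xD(p)<r^*\frac{1+u}{1-u}.$$
For $u\le1/4$ we have $(1+u)/(1-u)^2\le1+5u$. So the sets $A_{x'}$ with $x\in X_1$ are disjoint.

Let $X_2=\{1-i/256:0\le i<64\}$. By (A.7), the sets $S_{x'}$ with $x\in X_2$ are disjoint, and these prices satisfy $x'\ge3/4$.

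Let $X$ be the list of all stable prices obtained from $X_1$ and $X_2$, with repetitions kept. Every price belongs to at most $65$ of the sets $A_x$ and to at most two of the sets $S_x$, for $x\in X$. Put $\sigma=r^*\sum_{x\in X}x$. By (A.7) and (A.8), there is an absolute constant $c_2>0$ such that
$$\sigma\ge48r^*,\qquad\sigma\ge\frac{c_2Z(\varepsilon)}{\ln N}\ge\frac{c_2V^2}{n\ln N}=\frac{c_2B^2}{c_1^2n}.\tag{A.9}$$

Every $x\in X$ satisfies $x\ge3r^*/2$. Thus $\theta_x\le3/4$, and its bump is admissible. For $p\in A_x$,
$$\mathrm{kl}(D(p),\theta_x)\le\frac{(\theta_x-D(x))^2}{\theta_x(1-\theta_x)}\le\frac{16f(x)^2}{xr^*}.\tag{A.10}$$

**Step 3: hiding the bump in time.** Draw $x\in X$ with probability $xr^*/\sigma$. Put $m_x=\lceil B/f(x)\rceil$, so that $m_x\le n$ and $B\le m_xf(x)\le2B$. Draw uniformly one of $\lfloor n/m_x\rfloor\ge n/(2m_x)$ fixed disjoint windows of length $m_x$. Use $D^{x,h_x}$ in that window.

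Take any policy whose regret on the unperturbed phase is at most $B$. Let $T(A)$ be its expected number of prices in a set $A$ on that phase. By stability and bounded overlap,
$$\kappa\sum_{x\in X}f(x)T(A_x)\le65\,\mathbb E\sum_tf(p_t)\le130B.$$
By the chain rule and (A.10), the average Kullback–Leibler divergence from the unperturbed law of the history to the perturbed one is at most
$$\sum_{x\in X}\frac{xr^*}\sigma\cdot\frac{2m_x}n\,T(A_x)\cdot\frac{16f(x)^2}{xr^*}\le\frac{64\cdot130\,B^2}{\kappa n\sigma}.$$
By (A.9), this is at most $1/8$ when $c_1$ is small enough. Pinsker's and Jensen's inequalities then bound the average total variation distance by $1/4$.

Under the unperturbed law, the average fraction of the window spent in $S_x$ is at most
$$\sum_{x\in X}\frac{xr^*}\sigma\cdot\frac{2T(S_x)}n\le\frac{4r^*}\sigma\le\frac1{12}.$$
Under the perturbed laws, this average is therefore at most $1/3$. Since $m_xh_x\ge\kappa B$, the average regret on the perturbed phases is at least $2\kappa B/3$.

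**Step 4: all phases.** Independently in each phase, keep the curve with probability $1/2$, and otherwise apply the random bump of Step 3. This distribution on $\mathcal N(E)$ does not depend on the policy. Condition on the history before a phase. Either the policy has regret above $B$ on the unperturbed phase, or Step 3 applies. In both cases its expected regret in that phase is at least $\kappa B/3$. Summing over the phases proves the lower bound with $c_0=\kappa c_1/3$. ∎
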